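\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\n}{\mathbf{N}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proofof}[1]{\par\bigskip\noindent{\bf Proof of #1}\par\smallskip\noindent\ignorespaces}{\hfill$\square$\par}
\allowdisplaybreaks

\begin{document}
\title{Surface Integrals on Density Level Sets at Critical Levels:\\ Limit Laws and Minimax Rates}
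\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The known rates and central limit theorem for estimating a surface integral on a density level set require the gradient of the density to stay away from zero on that set. We replace this requirement by a Morse condition, so the level set may contain saddle points and extrema. At a critical level we find the limit law of the kernel plug-in estimator in every dimension $d\ge2$. The usual central limit theorem survives for $d\ge6$. Each of $d=3,4,5$ has its own normalization, and for $d=2$ the limit is not Gaussian. We also determine, up to constants, the minimax risk over Morse densities of any H\"older smoothness $s>2$. Critical points contribute the terms $n^{-s/(4s+4)}$, $n^{-s/(2s+3)}\log n$ and $n^{-(s+1)/(2s+4)}$ in dimensions $2$, $3$ and $4$. They do not affect the minimax rate when $d\ge5$.
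\end{abstract}

\section{Introduction}

Let $f$ be a probability density on $\R^d$, $d\ge2$. Fix a level $c>0$ and put $\M=\{x: f(x)=c\}$. For a known function $g$, we want to estimate
\[
\lambda(f,g)=\int_{\M}g\,d\HH
\]
from independent observations $X_1,\dots,X_n$ with density $f$. Here $\HH$ is $(d-1)$-dimensional Hausdorff measure. The simplest estimator is $\lambda(\wh f,g)$, where
\[
\wh f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h=h^{-d}K(\cdot/h).
\]
Qiao (2021, Theorem 2.1 of the arXiv version) proved that
\begin{equation}\label{qiao}
\lambda(\wh f,g)-\lambda(f,g)=O_p\Big(\frac1{\sqrt{nh}}+h^s+\frac1{nh^{d+2}}\Big)
\end{equation}
if $f$ has $s$ continuous derivatives and $\nabla f$ is bounded away from zero near $\M$. The same theorem gives asymptotic normality at the rate $\sqrt{nh}$, and a studentized version.

The condition on the gradient excludes the levels at which clusters appear or merge. These levels cannot be avoided when surface area is plotted against $c$ to describe the shape of a distribution, and the statistician does not know where they are. The condition is also not a mere convenience. The asymptotic variance in Qiao's theorem is the integral over $\M$ of a function that can grow like $|x-p|^{-4}$ near a critical point $p$, and this integral can diverge for $d\le5$.

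In this paper we assume only that the critical points on $\M$ are nondegenerate. Theorem~\ref{plugthm} extends the rate (\ref{qiao}) and the limit law to critical levels. For $d\ge4$ it gives a studentized statistic that can be used at both regular and critical levels. Theorem~\ref{minimaxthm} shows that the minimax risk over Morse densities of smoothness $s>2$ is of exact order
\begin{equation}\label{psi}
\psi_n=\Delta_n+n^{-\frac{s}{2s+1}}+n^{-\frac{4(s-1)}{4s+d+1}},\qquad
\Delta_n=\begin{cases}
n^{-s/(4s+4)},&d=2,\\
n^{-s/(2s+3)}\log n,&d=3,\\
n^{-(s+d-3)/(2s+d)},&d\ge4.
\end{cases}
\end{equation}
The last two terms of $\psi_n$ arise already at regular levels. The point of the theorem is that critical and nearly critical levels add exactly $\Delta_n$.

Besides Qiao (2021), the closest statistical work is Chen and Gao (2026). For regular level sets they prove the lower bound $n^{-s/(2s+1)}$, and they note that (\ref{qiao}) attains it when $s\ge d+1$. Estimation of the level set itself with a vanishing gradient has been studied under margin conditions (Polonik, 1995; Tsybakov, 1997; Rigollet and Vert, 2009) and near critical points (Chen, 2019). Those results concern distances between sets, which do not control surface integrals. We know of no earlier rate or limit law for $\lambda(f,g)$ at a critical level.

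On the geometric side, Angst and Poly (2020) and Peccati and Stecconi (2024) study the differentiability of the nodal volume of a Gaussian field. The latter paper analyses integrals over level sets near a Morse critical point. The fact that the integrability of the first variation of area depends on the dimension is known from these works.

Our optimal estimator follows a plan developed for functionals such as $\int\phi(f)$: expand to third order around a pilot estimator, and estimate only some of the interactions between resolution levels. See Birg\'e and Massart (1995), Kerkyacharian and Picard (1996) and Tchetgen et al.\ (2008). The last term in (\ref{psi}) is the analogue for surfaces of the rate of Bickel and Ritov (1988), and its lower bound uses the customary mixture of random signs. We combine this plan with a Whitney covering of the estimated level set, so that the resolution depends on the distance to the critical points.

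The remainder of this section contains notation and assumptions. Section~\ref{secplug} treats the plug-in estimator and Section~\ref{secminimax} the minimax problem. Section~\ref{secdisc} describes what is left open. All proofs are in Section~\ref{secproofs}.

\subsection{Notation and geometric concepts}

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\B(x,r)$ for a closed ball, and $\sigma_{\min}$ for the smallest singular value. Let $\|\varphi\|_{C^k}=\max_{j\le k}\sup|\nabla^j\varphi|$. With $k=\lceil s\rceil-1$, the H\"older norm $\|\varphi\|_{(s)}$ is $\|\varphi\|_{C^k}$ plus the H\"older constant of order $s-k$ of $\nabla^k\varphi$.

For a $C^2$ function $\varphi$, and with $\kappa$ as in assumption (F) below, put
\begin{gather*}
\M=\M(\varphi)=\{\varphi=c\},\qquad \rho=|\nabla\varphi|,\qquad \n=\nabla\varphi/\rho,\\
\I=\{|\varphi-c|\le\kappa/8\},\qquad Z=\{\nabla\varphi=0,\ |\varphi-c|\le\kappa/4\}.
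\end{gather*}
For an integrand $q$ let
\begin{equation}\label{wq}
w_q=\frac{\dv(q\n)}{\rho}=\frac{\n^T\nabla q}{\rho}+q\,\frac{\operatorname{tr}\nabla^2\varphi-\n^T\nabla^2\varphi\,\n}{\rho^2}.
\end{equation}
These objects refer to $\varphi=f$ unless another function is named. The function $w_g$ is the weight in Qiao's asymptotic variance. A symbol such as $\int_{\rho>a}$ denotes the $\HH$-integral over $\M\cap\{\rho>a\}$. The distance to the empty set is infinite. Constants $C$ depend only on $d,s,c,L,\kappa,K$ and $g$.

At a nondegenerate critical point $p$ of $f$, define
\[
Q_p(y)=\tfrac12y^T\nabla^2f(p)y,\qquad \mathcal C_p=\{y\neq0:Q_p(y)=0\},\qquad
w_p^\circ=\frac{\dv(\nabla Q_p/|\nabla Q_p|)}{|\nabla Q_p|}.
\]
The cone $\mathcal C_p$ is empty at an extremum, and $w_p^\circ$ is homogeneous of degree $-2$. Integrals over $\Sigma_p=\mathcal C_p\cap\{|y|=1\}$ use $(d-2)$-dimensional measure.

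\subsection{Assumptions and their discussion}

Fix $s>2$, $L>0$ and $0<\kappa\le c/2$.

\medskip\noindent{\bf Assumptions:}

\smallskip\noindent
(F) $f$ belongs to the class $\F=\F(s,L,\kappa)$ of densities such that $\|f\|_{(s)}\le L$, $f\le c/2$ outside $\B(0,L)$, and
\begin{equation}\label{morse}
|f(x)-c|+|\nabla f(x)|+\sigma_{\min}(\nabla^2f(x))\ge\kappa\quad\text{for all }x.
\end{equation}
(K) $K$ is smooth, spherically symmetric and supported in $\B(0,1)$. It has integral one, and its moments of orders $1,\dots,\lceil s\rceil-1$ vanish.

\smallskip\noindent
(H) $h\to0$ and $nh^{d+4}/\log n\to\infty$.

\medskip\noindent{\bf Discussion of the assumptions:}

\smallskip\noindent
1. Without its third term, (\ref{morse}) would be the usual condition on the gradient. Any density with $\|f\|_{(s)}<\infty$ whose critical points on $\M$ are nondegenerate lies in $\F$ for some $L$ and $\kappa$. Thus a Morse density is covered at every positive level.

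\smallskip\noindent
2. Assumption (H) is that of Qiao (2021). We ask for more regularity of the kernel than that paper does, and we impose smoothness of $f$ on all of $\R^d$, with $s>2$.

\section{The plug-in estimator at a critical level}\label{secplug}

For a fixed $f\in\F$ the set $Z$ is finite. In Theorem~\ref{plugthm} and Lemma~\ref{varlem} we decrease $\kappa$ so that $Z$ is exactly the set of critical points on $\M$. Put $\beta_{n,h}=h^s+(nh^{d+2})^{-1}$ and $R(K)=\int_\R(\int_{\R^{d-1}}K(z,t)\,dz)^2dt$. Define a scale $\tau$, a bias bound $B$ and a variance $\sigma_d^2$ by the following table, in which sums run over $p\in Z$.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c|c}
d&\tau&B&\sigma_d^2\\\hline
2&(nh^2)^{-1/4}&\beta_{n,h}^{1/2}&\\
3&\dfrac{\log(nh^7)}{\sqrt{nh^3}}&\beta_{n,h}\log\dfrac1h&\displaystyle\frac c{16}\Big(\int K^2\Big)\sum g(p)^2\Big(\int_{\Sigma_p}w_p^\circ\Big)^2\\
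4&(nh^2)^{-1/2}&\beta_{n,h}&\displaystyle c\sum g(p)^2\iint_{\mathcal C_p\times\mathcal C_p}w_p^\circ(x)w_p^\circ(y)(K*K)(x-y)\\
5&\sqrt{\dfrac{\log(1/h)}{nh}}&\beta_{n,h}&\displaystyle cR(K)\sum g(p)^2\int_{\Sigma_p}(w_p^\circ)^2\\
\ge6&(nh)^{-1/2}&\beta_{n,h}&cR(K)\,\lambda(f,w_g^2)
\end{array}
\]
For $d=2$ let
\[
J_p(t)=\lim_{T\to\infty}\big[\HH(\{Q_p=-t\}\cap\B(0,T))-\HH(\{Q_p=0\}\cap\B(0,T))\big].
\]
The limit exists, because along each end of a hyperbola the derivative of arc length with respect to $|y|$ is $1+O(|y|^{-4})$. For $d\ge4$ let
\[
W_h(\varphi)=\iint_{\M(\varphi)\times\M(\varphi)}w_g(x)w_g(y)(K*K)_h(x-y)\,d\HH(x)\,d\HH(y),
\]
with $w_g$ computed from $\varphi$.

\begin{theorem}\label{plugthm}
Assume (F), (K) and (H). Let $g\in C^2$ with $\|g\|_{C^2}<\infty$, and let $c$ be a critical value of $f$.

\noindent(i) $\lambda(\wh f,g)-\lambda(f,g)=O_p(\tau+B)$.

\noindent(ii) If $B=o(\tau)$, then
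\[
\frac{\lambda(\wh f,g)-\lambda(f,g)}{\tau}\to_D
\begin{cases}
\sum_{p\in Z}g(p)J_p(\xi_p),&d=2,\\
\mathscr N(0,\sigma_d^2),&d\ge3,
\end{cases}
\]
where the $\xi_p$ are independent $\mathscr N(0,c\int K^2)$ variables.

\noindent(iii) If $d\ge4$, $B=o(\tau)$ and $\sigma_d>0$, then
\[
\frac{\lambda(\wh f,g)-\lambda(f,g)}{\{cW_h(\wh f)/n\}^{1/2}}\to_D\mathscr N(0,1).
\]
Part (iii) also holds when $c$ is a regular value, with $\tau$ and $\sigma_d$ taken from the last row of the table.
\end{theorem}

\begin{remark}{\em
a) On a cone of dimension $d-1$, the function $|y|^{-2}$ is locally integrable exactly when $d\ge4$, and locally square integrable exactly when $d\ge6$. This accounts for the five cases.

b) The new normalizations are needed. For $Q_p=y_1^2+\dots+y_{d-1}^2-y_d^2$ we have $w_p^\circ=(d-2)/(2|y|^2)$ on $\mathcal C_p$, so $\sigma_3,\sigma_4,\sigma_5>0$ if $g(p)\ne0$. (For $d=4$ the double integral is the squared $L^2$ norm of $K*(w_p^\circ\HH|_{\mathcal C_p})$, which is not the zero function.) For $d=2$ and $Q_p=-|y|^2$ we have $J_p(t)=2\pi\sqrt{t\vee0}$.

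c) For $d=2,3$ and every $s>2$, some bandwidths satisfy (H) and $B=o(\tau)$. For $d\ge4$, the conditions $nh^{2d+3}\to\infty$ and $nh^{2s+1}\to0$ of Qiao (2021) imply $B=o(\tau)$ at both regular and critical levels. The confidence interval from (iii) can then be computed without knowing which case holds.
}\end{remark}

The proof rests on a deterministic perturbation bound, which is used again in Section~\ref{secminimax}.

\subsection{Perturbation of level sets near critical points}

Call a $C^2$ function $\varphi$ \emph{admissible} if $\|\varphi-f\|_{C^2}\le\epsilon_0$ for some $f\in\F$, where $\epsilon_0\le1$ is a small constant. Then $\|\varphi\|_{C^2}\le L_1:=L+1$.

\begin{lemma}\label{geomlem}
If $\epsilon_0$ is small enough, every admissible $\varphi$ has the following properties.

\noindent(i) $\I\subset\B(0,L)$, $\#Z\le C$, and $\dist(x,Z)\wedge1\le C\rho(x)$ on $\I$.

\noindent(ii) $\HH(\M\cap\{\rho\le r\})+\HH(\M\cap\B(x,r))\le Cr^{d-1}$ for all $x$ and $r>0$.

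\noindent(iii) $\int_{a<\rho\le R}\rho^{-k}\le C\int_a^{2R}t^{d-2-k}dt$ for $0\le a<R$ and $k\in[0,4]$.
\end{lemma}

We next cover the level set by balls whose radii are proportional to $\rho$. Let $\varphi$ be admissible, $a>0$ and $\theta=(\kappa\wedge1)/(1000L_1^2)$. A \emph{cell} of size $r$ is a pair $(x,r)$ with
\[
r\in\{a,2a,4a,\dots\},\quad x\in(\theta r/\sqrt d)\mathbb Z^d,\quad r\le\rho(x)\le4r,\quad|\varphi(x)-c|\le4\theta r^2.
\]
Enumerate the cells as $(x_i,r_i)$, $i\ge1$. Fix a smooth, radially nonincreasing $\omega:\R^d\to[0,1]$, equal to one on $\B(0,1/2)$ and supported in the open unit ball. Put
\[
\omega_i=\omega\Big(\frac{\cdot-x_i}{\theta r_i}\Big),\qquad\chi_i=\omega_i\prod_{l<i}(1-\omega_l),\qquad\chi_0=\prod_i(1-\omega_i)=1-\sum_{i\ge1}\chi_i.
\]
Say that $u$ is \emph{$a$-small} if $\varphi+u$ is admissible, $|u|\le\kappa/8$ everywhere, and
\begin{equation}\label{small}
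|u|\le\tfrac\theta{25}(\rho\vee a)^2,\qquad|\nabla u|\le\tfrac\theta{25}(\rho\vee a)\qquad\text{on }\I.
\end{equation}
For the $i$th cell choose a rotation $O$ that takes the last coordinate vector to $\n(x_i)$. Write $y=(z,t)\in\R^{d-1}\times\R$ and $x=x_i+r_iOy$. Given an integrand $q$, set
\begin{equation}\label{chart}
F(y)=\frac{\varphi(x)-c}{r_i^2},\qquad U(y)=\frac{u(x)}{r_i^2},\qquad G(y)=\chi_i(x)q(x).
\end{equation}

\begin{lemma}\label{celllem}
Let $\varphi$ be admissible and let $u$ be $a$-small.

\noindent(i) There are at most $C$ cells of each size, and $r_i\le L_1$. The balls $\B_i=\B(x_i,21\theta r_i)$ lie in $\I$ and have bounded overlap. On $\B_i$ we have $3r_i/4\le\rho\le5r_i$ and $|\nabla^k\chi_l|\le Cr_i^{-k}$ for all $l\ge0$ and $k\le4$.

\noindent(ii) $\chi_0=0$ at the points of $\M(\varphi)\cup\M(\varphi+u)$ where $\rho\ge3a$.

\noindent(iii) On $\mathcal Y=\{|z|\le\theta,\ |t|\le20\theta\}$, the functions $F$ and $F+U$ have bounded $C^2$ norms and $t$-derivatives at least $1/2$. Their zero sets in $\mathcal Y$ are graphs $t=\gamma(z)$ and $t=\gamma(z)+\eta(z)$ over $\{|z|\le\theta\}$.
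\end{lemma}

Consequently $\lambda(\varphi,\chi_iq)=r_i^{d-1}\Lambda(\gamma)$ and $\lambda(\varphi+u,\chi_iq)=r_i^{d-1}\Lambda(\gamma+\eta)$, where
\[
\Lambda(\gamma)=\int_{|z|\le\theta}\Phi(z,\gamma,\nabla\gamma)\,dz,\qquad\Phi(z,t,\xi)=G(z,t)\sqrt{1+|\xi|^2}.
\]

\begin{lemma}\label{pertlem}
There are constants $\epsilon_1,C_1>0$ such that the following holds. Let $f\in\F$, let $u,q\in C^2$ and $a>0$, and suppose that
\[
\|u\|_{C^2}\le\epsilon_1,\qquad a\ge C_1\big(|u(p)|^{1/2}+|\nabla u(p)|\big)\ \text{ for all }p\in Z,
\]
and that $\rho^k|\nabla^kq|\le A$ on $\I$ for $k=0,1,2$. Put $D=\lambda(f+u,q)-\lambda(f,q)$ and $\M^*=\M(f)\cup\M(f+u)$.

\noindent(i) We have
\[
\Big|D+\int_{\rho>a}w_qu\Big|\le CA\Big\{a^{d-1}+\int_{\rho>a/2}\Big(\frac{u^2}{\rho^4}+\frac{|\nabla u|^2}{\rho^2}\Big)\Big\}.
\]
(ii) If $q=0$ on $\M^*\cap\{\rho\ge R\}$, where $R\le\infty$, then
\[
|D|\le CA\Big\{a^{d-1}+\int_{a/2<\rho\le10R}\frac{|u|+|\nabla u|^2}{\rho^2}\Big\}.
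\]
The term $a^{d-1}$ may be omitted in (ii) if $q=0$ on $\M^*\cap\{\rho\le3a\}$.
\end{lemma}

\subsection{Variance of the linear term}

The next lemma gives the asymptotic variance when $\varphi_n=f$, and the consistency of its estimator when $\varphi_n=\wh f$.

\begin{lemma}\label{varlem}
In the setting of Theorem~\ref{plugthm} let $d\ge4$, and suppose that $\sup|\nabla^k(\varphi_n-f)|=o(h^{2-k})$ for $k=0,1,2$. Then $cW_h(\varphi_n)/(n\tau^2)\to\sigma_d^2<\infty$. At a regular level this holds with $\tau$ and $\sigma_d$ from the last row of the table.
\end{lemma}

\section{Minimax estimation over Morse densities}\label{secminimax}

We now consider the worst case over $\F$. This includes densities whose critical values approach $c$ at any speed as $n$ grows.

\begin{theorem}\label{minimaxthm}
Let $d\ge2$, $s>2$ and $g\in C^4$ with $\|g\|_{C^4}<\infty$. Let $\psi_n$ be given by (\ref{psi}).

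\noindent(i) For all $L$ and $\kappa$, the estimator $\wt\lambda$ in (\ref{estimator}) satisfies, for large $n$,
\[
\sup_{f\in\F}\E|\wt\lambda-\lambda(f,g)|\le C\psi_n.
\]
(ii) If $g\not\equiv0$, there are $L_0,\kappa_0>0$ such that for $L\ge L_0$, $\kappa\le\kappa_0$ and large $n$,
\[
\inf_{\wh\lambda}\sup_{f\in\F}\E|\wh\lambda-\lambda(f,g)|\ge\psi_n/C,
\]
where the infimum is over all estimators.
\end{theorem}

\begin{remark}{\em
a) We have $\psi_n\asymp\Delta_n$ for $d=2,3$, and for $d=4$ when $s\ge(1+\sqrt{337})/8\approx2.42$. For $d\le4$ the rate $n^{-s/(2s+1)}$ is unattainable over $\F$, however large $s$ is.

b) For $d\ge5$ we have $\Delta_n=o(n^{-s/(2s+1)})$. The lower bounds for the other two terms use only densities whose gradient is bounded away from zero on $\M$. So in these dimensions the gradient condition can be dropped with no loss in rate.

c) For $d=2,3$, Theorem~\ref{plugthm}(i) with $h=n^{-1/(2s+d)}$ gives the rate $\psi_n$. For $d=4$ its bound is never better than $n^{-s/(2s+2)}$, and for $d=5$ it loses at least a power of $\log n$. The estimator below avoids these losses by smoothing more near critical points.
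}\end{remark}

\subsection{Construction of the estimator}

We need a third-order expansion within a cell. The restriction on $m_3$ below matters because the last argument will carry the finest resolution.

\begin{lemma}\label{cubiclem}
In the setting of Lemma~\ref{celllem}(iii) let $\alpha,\beta,\mu\in(0,1]$ and $\|G\|_{C^4}\le C$. Suppose that on $\mathcal Y$
\[
|\nabla^kF|\le C\beta^{2-k}\ \ (k=2,3,4),\qquad|\nabla^kU|\le C\alpha\beta^{2-k}\ \ (k=0,1,2),
\]
and that $\nabla^2U$ has $\mu$-H\"older constant at most $C\alpha\beta^{-\mu}$. Then
\[
\Lambda(\gamma+\eta)-\Lambda(\gamma)=T_1(U)+T_2(U,U)+T_3(U,U,U)+O(\alpha^4\beta^4+\alpha^{3+\mu}\beta^{4+\mu}).
\]
The $T_k$ are symmetric $k$-linear forms, given in (\ref{forms}), that depend only on $F$ and $G$. Each $T_k(U_1,\dots,U_k)$ is a sum of at most $C$ integrals
\begin{equation}\label{monomial}
\int_{|z|\le\theta}A(z)\prod_{i=1}^k(D_iU_i)(z,\gamma(z))\,dz,\qquad|A|\le C\beta^{-m_0},
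\end{equation}
where $m_0\in\{0,1\}$, $D_i$ is a partial derivative of order $m_i\le2$, and
\begin{itemize}
\item for $k=1$, $m_0=m_1=0$;
\item for $k=2$, $m_0=0$ and $m_1,m_2\le1$;
\item for $k=3$, either $m_3\le1$ and $m_0+m_1+m_2+m_3\le3$, or $(m_0,m_1,m_2,m_3)=(0,0,0,2)$.
\end{itemize}
\end{lemma}

Take $K$ as in (K), and put $b=n^{-1/(2s+d)}$ and $h_j=2^{-j}b$. Split the sample into four parts of size $\lfloor n/4\rfloor$, numbered $0$ to $3$. Let $\wh f^{(i)}_h$ be the kernel estimator with bandwidth $h$ from part $i$. The pilot estimator is $\varphi=\wh f_b^{(0)}$. For $i=1,2,3$ put
\[
\wh u_0^{(i)}=\wh f^{(i)}_b-\varphi,\qquad\wh u_j^{(i)}=\wh f^{(i)}_{h_j}-\wh f^{(i)}_{h_{j-1}}\quad(j\ge1).
\]
Form the cells of $\varphi$ with $a=b$, using a fixed measurable rule for the enumeration and the rotations. In each cell take $q=g$, and let $\wh U_j^{(i)}$ be the rescaling (\ref{chart}) of $\wh u_j^{(i)}$.

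For $\bj=(j_1,\dots,j_k)$ with $0\le j_1\le\dots\le j_k$, let $\pi(\bj)$ be the number of distinct rearrangements of $\bj$, and put
\[
\Pi(\bj)=(2s+d)(j_1+\dots+j_{k-1})+(2s+1)j_k,\qquad N(r,\bj)=(r/b)^{d-1}2^{-\Pi(\bj)}.
\]
The number $N$ is a squared signal-to-noise ratio for the term indexed by $\bj$ in a cell of size $r$. We keep the finitely many terms for which it is at least one:
\begin{equation}\label{estimator}
\wt\lambda=\lambda(\varphi,g)+\sum_{\text{cells }(x,r)}r^{d-1}\sum_{k=1}^3\ \sum_{\bj:\,N(r,\bj)\ge1}\pi(\bj)\,T_k\big(\wh U^{(1)}_{j_1},\dots,\wh U^{(k)}_{j_k}\big).
\end{equation}
We truncate $\wt\lambda$ to $[-n,n]$, and set it to zero if (\ref{estimator}) is undefined. No knowledge of the number, positions or values of the critical points is used.

\section{Discussion}\label{secdisc}

Critical points affect the limit law of the plug-in estimator up to dimension five, and the minimax rate up to dimension four. Several questions are not settled here. The estimator $\wt\lambda$ depends on $s$, $L$ and $\kappa$. The limit laws are for a fixed density, so they do not give confidence intervals with uniform coverage over $\F$. We have not treated degenerate critical points, nor the two neighborhood-based estimators and the unknown integrands in the arXiv version of Qiao (2021).

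\section{Proofs}\label{secproofs}

\begin{proofof}{Lemma~\ref{geomlem}}
For small $\epsilon_0$, the function $\varphi$ satisfies (\ref{morse}) with $3\kappa/4$ in place of $\kappa$, and $\{|\varphi-c|\le\kappa/4\}\subset\B(0,L)$. Since $s>2$, we may also assume that $|\nabla^2\varphi(x)-\nabla^2\varphi(y)|\le\kappa/8$ for $|x-y|\le r_0$, where $r_0>0$ is a constant.

(i) Suppose that $|\varphi(x)-c|\le\kappa/4$ and $\rho(x)\le\kappa/4$. Then $\sigma_{\min}(\nabla^2\varphi(x))\ge\kappa/4$, so the map $y\mapsto y-\nabla^2\varphi(x)^{-1}\nabla\varphi(y)$ is $1/2$-Lipschitz on $\B(x,r_0)$. This ball therefore contains at most one critical point, which gives $\#Z\le C$. If $8\rho(x)/\kappa\le r_0$, the contraction principle yields a critical point $p$ with $|p-x|\le8\rho(x)/\kappa$. Since $|\varphi(p)-\varphi(x)|\le C\rho(x)^2$, we have $p\in Z$ when $x\in\I$ and $\rho(x)$ is below a small constant. For larger $\rho(x)$ the claim is trivial.

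(ii) If $r\le\rho(x)/(4L_1)$, then $\nabla\varphi$ stays within $\rho(x)/4$ of $\nabla\varphi(x)$ on $\B(x,r)$. Hence $\M\cap\B(x,r)$ lies in a $1$-Lipschitz graph and has area at most $Cr^{d-1}$. By (i), the set $\M\cap\{r/2<\rho\le r\}$ lies in at most $C$ balls of radius $Cr$. It is thus covered by at most $C$ balls of radius $r/(8L_1)$ centered in the set, and its area is at most $Cr^{d-1}$. Summing over $r,r/2,\dots$ gives the first bound. A ball with $r>\rho(x)/(4L_1)$ lies in $\{\rho\le5L_1r\}$, which completes the second bound.

(iii) Use $\rho^{-k}\le C\int_\rho^{2\rho}t^{-k-1}dt$, Fubini's theorem and (ii).
\end{proofof}

\begin{proofof}{Lemma~\ref{celllem}}
(i) We have $r_i\le\rho(x_i)\le L_1$. On $\B_i$ the choice of $\theta$ gives $|\nabla\varphi-\nabla\varphi(x_i)|\le r_i/4$ and $|\varphi-c|\le109\theta r_i^2\le\kappa/8$. By Lemma~\ref{geomlem}(i), the centers of the cells of size $r$ lie in at most $C$ balls of radius $Cr$, so there are at most $C$ of them. Two balls $\B_i$ that meet have comparable sizes. This gives the bounded overlap and, by the Leibniz rule, the derivative bounds.

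(ii) Let $y$ be such a point. Choose $r\in\{a,2a,\dots\}$ with $3r/2\le\rho(y)<3r$, and a lattice point $x$ with $|x-y|\le\theta r/2$. Then $r\le\rho\le4r$ on the segment $[x,y]$. Also $|\varphi(y)-c|\le\theta r^2$ by (\ref{small}), so $|\varphi(x)-c|\le3\theta r^2$. Thus $(x,r)$ is a cell, and its function $\omega_i$ equals one at $y$.

(iii) The vector $\nabla F(0)$ is vertical, with length in $[1,4]$. On $\mathcal Y$ we have $|\nabla F-\nabla F(0)|\le1/4$, $|U|\le\theta$ and $|\nabla U|\le\theta/5$. The rescaling preserves the norms of the Hessians. Both functions are at most $6\theta$ in absolute value at $t=0$ and have $t$-derivative at least $1/2$. Each therefore has exactly one zero on every vertical segment of $\mathcal Y$.
\end{proofof}

\begin{proofof}{Lemma~\ref{pertlem}}
We may take $A=1$. If $x\in\I$ and $\dist(x,Z)<1$, Taylor's formula at the nearest point of $Z$ and Lemma~\ref{geomlem}(i) give
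\[
|u(x)|\le C(C_1^{-1}+\epsilon_1)(\rho(x)\vee a)^2,\qquad|\nabla u(x)|\le C(C_1^{-1}+\epsilon_1)(\rho(x)\vee a).
\]
Elsewhere on $\I$ these bounds hold because $\rho\ge1/C$. So $u$ is $a$-small for $\varphi=f$ if $C_1$ is large and $\epsilon_1$ is small.

Consider one cell, and note that $\|G\|_{C^2}\le C$. Evaluate $U$, $\nabla U$ and $\nabla F$ at $(z,\gamma(z))$, and put $e=|U|+|\nabla U|$. The equation $(F+U)(z,\gamma+\eta)=0$ and Lemma~\ref{celllem}(iii) give
\[
|\eta|\le2|U|,\qquad\eta=-U/\partial_tF+O(e^2).
\]
The gradient of $F+U$ at $(z,\gamma+\eta)$ differs from that of $F$ at $(z,\gamma)$ by $O(e)$. These gradients determine the slopes of the two graphs, so $|\nabla\eta|\le Ce$. Expanding $\Phi$ to first order and integrating by parts,
\[
\Lambda(\gamma+\eta)-\Lambda(\gamma)=\int(\partial_t\Phi-\dv_z\nabla_\xi\Phi)\,\eta\,dz+O\Big(\int e^2dz\Big).
\]
Here $\dv_z$ is the total divergence along the graph, and direct calculation gives $\partial_t\Phi-\dv_z\nabla_\xi\Phi=\dv(G\nabla F/|\nabla F|)$. Also $dz/\partial_tF=d\HH/|\nabla F|$. In the original variables we obtain
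\begin{equation}\label{onecell}
\Big|\lambda(f+u,\chi_iq)-\lambda(f,\chi_iq)+\int_\M w_{\chi_iq}u\Big|\le C\int_{\M\cap\B_i}\Big(\frac{u^2}{\rho^4}+\frac{|\nabla u|^2}{\rho^2}\Big).
\end{equation}

By Lemma~\ref{celllem}(ii), at points of $\M^*$ with $\chi_0\ne0$ we have $\rho\le3a$, and hence $|\nabla(f+u)|\le4a$. Lemma~\ref{geomlem}(ii) shows that $\lambda(f,\chi_0q)$ and $\lambda(f+u,\chi_0q)$ are $O(a^{d-1})$. Both vanish if $q=0$ on $\M^*\cap\{\rho\le3a\}$.

On $\M$, the function $\sum_{i\ge1}w_{\chi_iq}$ is $O(\rho^{-2})$, equals $w_q$ where $\rho>3a$, and vanishes where $\rho\le a/2$. Between these two ranges $|u|\rho^{-2}\le C$. Replacing this function by $w_q1\{\rho>a\}$ therefore costs $O(a^{d-1})$, and summing (\ref{onecell}) proves (i).

In (ii), cells with $r_i\ge2R$ contribute nothing to $D$. For the others, $\B_i\subset\{a/2<\rho\le10R\}$. Sum (\ref{onecell}) over these cells, using $|w_{\chi_iq}|\le C\rho^{-2}$ and $|u|\le C\rho^2$.
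\end{proofof}

\begin{proofof}{Lemma~\ref{varlem}}
Here $\M$, $\rho$ and $w=w_g$ refer to $\varphi_n$, while $Z$ refers to $f$. On $\M$, the function $\rho$ is comparable to $\dist(\cdot,Z)\wedge1$ up to an additive error $o(h)$.

We start with a scaling property. Let $p\in Z$ and $r_n\to0$, with $r_n\ge h$ unless $\varphi_n=f$. Then
\begin{equation}\label{blowup}
r_n^{-2}\{\varphi_n(p+r_ny)-c\}\to Q_p(y),\qquad r_n^2w(p+r_ny)\to g(p)w_p^\circ(y).
\end{equation}
The first convergence is in $C^2$ on compact sets, and the second is locally uniform in $y\neq0$. By the implicit function theorem, the rescaled level sets converge to $\mathcal C_p$ as local $C^1$ graphs away from the origin. In particular, for $d\in\{3,5\}$ and $k=(d-1)/2$,
\begin{equation}\label{shell}
\int_{\M\cap\{r_n<|x-p|\le2r_n\}}w^k\to g(p)^k\log2\int_{\Sigma_p}(w_p^\circ)^k.
\end{equation}

Next, $|w|\le C\rho^{-2}$, and for all $x\in\R^d$,
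\begin{equation}\label{local}
h^{-d}\int_{\M\cap\B(x,2h)}\rho^{-2}\le Ch^{-1}(\rho(x)\vee h)^{-2}.
\end{equation}
This follows from Lemma~\ref{geomlem}(ii) if $\rho(x)\ge4L_1h$, and from Lemma~\ref{geomlem}(iii) otherwise. It also holds for $d=3$ if the integral is restricted to $\{\rho>h\}$.

Let $T$ be large and fixed, and let $x\in\M$ with $\rho(x)>Th$. In $\B(x,2h)$, the set $\M$ is a graph with slope $O(1/T)$ over its tangent plane at $x$. By (\ref{wq}) and the uniform continuity of $\nabla^2f$, on this ball $|w-w(x)|\le C(T^{-1}+o(1))\rho(x)^{-2}$. The integral of $K*K$ over any hyperplane through the origin is $R(K)$. Using (\ref{local}) for the remaining $x$, we get
\[
hW_h(\varphi_n)=R(K)\int_{\rho>Th}w^2+O(T^{-1}+o(1))\int_{\rho>Th}\rho^{-4}+O\Big(h^{-2}\int_{\rho\le Th}\rho^{-2}\Big).
\]
The last term is $O(T^{d-3}h^{d-5})$, and at a regular level it eventually vanishes. In each case below we let $n\to\infty$ and then $T\to\infty$.

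If $d\ge6$, then $\int_{\rho\le\epsilon}\rho^{-4}\le C\epsilon^{d-5}$ uniformly in $n$, while away from $Z$ the surfaces and the weights converge. So $\int_{\rho>Th}w^2\to\lambda(f,w_g^2)<\infty$, and the claim follows. The regular case is the same.

If $d=5$, then $\int_{\rho>Th}\rho^{-4}=O(\log(1/h))$, and each dyadic shell around $p$ contributes $O(1)$ to $\int w^2$. Averaging (\ref{shell}) over these shells gives
\[
\frac1{\log(1/h)}\int_{\rho>Th}w^2\to\sum_pg(p)^2\int_{\Sigma_p}(w_p^\circ)^2.
\]

If $d=4$, then by (\ref{local}) the pairs $(x,y)$ with $\dist(x,Z)\notin[h/T,Th]$ contribute to $h^2W_h(\varphi_n)$ at most
\[
Ch^{-1}\int_{\rho\le Ch/T}\rho^{-2}+Ch\int_{\rho>Th/C}\rho^{-4}\le C/T.
\]
The same holds with $y$ in place of $x$. The same estimates on the cones show that the double integrals in $\sigma_4^2$ converge absolutely. For the remaining pairs, apply (\ref{blowup}) with $r_n=h$.
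\end{proofof}

\bigskip\noindent{\bf Bounds for the kernel estimator}

\smallskip\noindent
Let $u^\circ=\wh f-\E\wh f$ and $v=(nh^d)^{-1/2}$, and assume (K) and (H). Taylor's formula and Rosenthal's inequality give, uniformly over $\F$ and $x$,
\begin{equation}\label{kde1}
|\nabla^k(K_h*f-f)|\le Ch^{s-k}\ \ (k<s),\qquad\E|\nabla^ku^\circ(x)|^m\le C_m(vh^{-k})^m\ \ (k\le4).
\end{equation}
The first bound holds for every $h>0$. Moreover, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{kde2}
\sup_{\R^d}|\nabla^ku^\circ|\le Cvh^{-k}\sqrt{\log n}\qquad(k\le4).
\end{equation}
To see this, let $S$ be $h^{d+k}$ times a $k$th partial derivative of $u^\circ$, and let $t=M(h^d\log n/n)^{1/2}$. Since $S$ is $C/h$-Lipschitz and $nt\to\infty$, it suffices to consider $x\in(h/n)\mathbb Z^d$. The probabilities $\pi_x=P(X_1\in\B(x,h))$ sum to at most $Cn^d$ over this lattice. For large $M$, Bernstein's inequality gives $P(|S(x)|>t)\le n^{-2(d+3)}$. This probability is also at most $(n\pi_x)^2$, because when $n\pi_x\le1$ the event requires two observations in $\B(x,h)$. It is therefore at most $n^{-d-2}\pi_x$, and summing over $x$ proves (\ref{kde2}).

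Finally, by the Lindeberg theorem, the variables $u^\circ(p)/v$ at finitely many distinct points $p\in\M$ converge jointly to independent $\mathscr N(0,c\int K^2)$ variables.

\begin{proofof}{Theorem~\ref{plugthm}}
Put $u=\wh f-f$, $D=\lambda(\wh f,g)-\lambda(f,g)$ and $\delta=v+h^s$. Then $\delta=o(h^2)$, $\E u(x)^2\le C\delta^2$ and $\E|\nabla u(x)|^2\le C\delta^2h^{-2}\le C\beta_{n,h}$. By (\ref{kde1}), (\ref{kde2}) and (H), almost surely
\begin{equation}\label{close}
\sup|\nabla^ku|=o(h^{2-k}),\qquad k=0,1,2.
\end{equation}
Let $a=T\sqrt\delta$. The hypotheses of Lemma~\ref{pertlem} hold on an event whose probability tends to one as $n\to\infty$ and then $T\to\infty$. We may therefore argue on this event with $T$ fixed. Note that $a=o(h)$. Powers of $\rho$ are integrated by Lemma~\ref{geomlem}(iii) throughout.

\smallskip\emph{Case $d\ge4$.} Here $\int_\M\rho^{-2}\le C$. On $\{\rho>h\}$ use $\rho^{-4}\le h^{-2}\rho^{-2}$, and on $\{a/2<\rho\le h\}$ use $\delta^2\rho^{-4}\le C(\delta\rho^{-2})^{5/4}$. The right side of Lemma~\ref{pertlem}(i) then has expectation at most
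\[
C(a^{d-1}+\delta^{5/4}h^{d-7/2}+\delta^2h^{-2})=o(\delta h^{d-3})+O(B).
\]
Also $\E\int_{\rho\le a}|w_gu|=o(\delta h^{d-3})$, $\delta h^{d-3}\le\tau+h^s$ and $\int_\M w_g\E u=O(h^s)$. Hence
\begin{equation}\label{linear}
D=-\frac1n\sum_{i=1}^n\{\zeta(X_i)-\E\zeta(X_i)\}+o_p(\tau)+O_p(B),
\end{equation}
where $\zeta(x)=\int_\M w_g(y)K_h(y-x)\,d\HH(y)$. At a regular level, (\ref{linear}) follows from Lemma~\ref{pertlem}(i) by letting $a\downarrow0$.

We have $\E\zeta(X_1)=O(1)$. Since $f=c+O(h)$ on the support of $\zeta$, we also have $\E\zeta(X_1)^2=(c+O(h))W_h(f)$. By Lemma~\ref{varlem}, the first term of (\ref{linear}) has variance $(\sigma_d^2+o(1))\tau^2$. By (\ref{local}), $|\zeta|/(n\tau)\le Ch^{-3}/(n\tau)\le C(nh^5)^{-1/2}\to0$, so Lindeberg's condition holds. This proves (i) and (ii). Part (iii) follows from (\ref{close}) and Lemma~\ref{varlem} with $\varphi_n=\wh f$.

\smallskip\emph{Case $d=3$.} Since $\delta\ge h^s$, we have $\int_{\rho>a/2}\rho^{-2}\le C\log(1/h)$. Also $\int_{\rho>a/2}\rho^{-4}\le Ca^{-2}$. Lemma~\ref{pertlem}(i) and the bias bound give
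\[
D=-\int_{\rho>a}w_gu^\circ+O_p(v+B).
\]
By (\ref{local}), the part of this integral over $\{\rho>h\}$ has variance at most $C(nh)^{-1}\int_{\rho>h}\rho^{-4}\le Cv^2$. On $\{a<\rho\le h\}$, replace $u^\circ(x)$ by $u^\circ(p)$, where $p$ is the nearest point of $Z$. As $\E|u^\circ(x)-u^\circ(p)|\le Cv\rho(x)/h$, the expected error is at most $Cvh^{-1}\int_{\rho\le h}\rho^{-1}\le Cv$.

Near $p$, the sets $\{a<\rho\le h\}$ and $\{a<|x-p|\le h\}$ differ by a bounded number of dyadic shells. Each of these contributes $O(1)$ to $\int|w_g|$. Summing (\ref{shell}) with $\varphi_n=f$ gives
\[
D=-\log(h/a)\sum_pu^\circ(p)\Big\{g(p)\int_{\Sigma_p}w_p^\circ+o(1)\Big\}+O_p(v+B).
\]
Now $\log(h/a)=\frac14\log(nh^7)-\log T-\frac12\log(\delta/v)$. Since $v\log(\delta/v)\le h^s$ and $v=o(\tau)$, both (i) and (ii) follow.

\smallskip\emph{Case $d=2$.} Lemma~\ref{pertlem}(ii) with $R=\infty$ gives $D=O_p(a+\delta/a)=O_p(\sqrt\delta)$, which proves (i). In (ii) we have $\tau=\sqrt v$ and $h^s=o(v)$. Put
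\[
g_p=g\,\omega\Big(\frac{\cdot-p}{T\tau}\Big),\qquad q=g-\sum_pg_p.
\]
Then $\rho^k|\nabla^kq|\le C$ for $k\le2$, with $C$ independent of $T$. By Lemma~\ref{geomlem}(i), for large $n$ we have $q=0$ on $\I\cap\{\rho\le3a'\}$, where $a'=T\tau/C$. Apply Lemma~\ref{pertlem}(ii) with $a'$ in place of $a$ and without its first term. On the event that its hypotheses hold, $|\lambda(\wh f,q)-\lambda(f,q)|$ is bounded by a variable with mean at most $Cv/a'\le C\tau/T$. This part of $D/\tau$ is thus negligible as $n\to\infty$ and then $T\to\infty$.

For fixed $T$, (\ref{close}) and $\nabla u(p)=O_p(v/h)=o_p(\tau)$ give
\[
\tau^{-2}\{\wh f(p+\tau y)-c\}=Q_p(y)+u^\circ(p)/v+o_p(1)\quad\text{in }C^2(\B(0,T)).
\]
Almost surely, zero is a regular value of $Q_p+\xi_p$. By the continuous mapping theorem, jointly in $p$,
\[
\frac{\lambda(\wh f,g_p)-\lambda(f,g_p)}\tau\to_Dg(p)\Big\{\int_{Q_p=-\xi_p}\omega(y/T)\,d\HH-\int_{Q_p=0}\omega(y/T)\,d\HH\Big\}.
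\]
For the term $\lambda(f,g_p)$ we used (\ref{blowup}), together with Lemma~\ref{geomlem}(ii) near $p$. The function $\omega$ is a mixture of indicators of balls with radii in $[1/2,1]$. So the expression in braces tends to $J_p(\xi_p)$ as $T\to\infty$.
\end{proofof}

\begin{proofof}{Lemma~\ref{cubiclem}}
Let $F_j(z)=\partial_t^jF(z,\gamma(z))$ and $V_j(z)=\partial_t^jU(z,\gamma(z))$. Then $F_1\ge1/2$ and $V_j=O(\alpha\beta^{2-j})$. The functions $\nabla\gamma,\nabla^2\gamma,F_1,\nabla F_1,F_2$ are bounded, and $\nabla^2F_1,\nabla F_2,F_3$ are $O(\beta^{-1})$. Since $|\eta|\le2|V_0|\le C\alpha\beta^2$, Taylor's formula in $t$ gives
\begin{equation}\label{implicit}
F_1\eta=-V_0-V_1\eta-\tfrac12(F_2+V_2)\eta^2-\tfrac16F_3\eta^3+O(\alpha^{3+\mu}\beta^{4+\mu}).
\end{equation}
Define
\begin{gather*}
\eta_1=-V_0/F_1,\qquad\eta_2=-(V_1\eta_1+\tfrac12F_2\eta_1^2)/F_1,\\
\eta_3=-(V_1\eta_2+F_2\eta_1\eta_2+\tfrac12V_2\eta_1^2+\tfrac16F_3\eta_1^3)/F_1.
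\end{gather*}
Successive substitution in (\ref{implicit}) yields
\begin{equation}\label{etas}
\begin{gathered}
\eta-\eta_1=O(\alpha^2\beta^3),\qquad\eta-\eta_1-\eta_2=O(\alpha^3\beta^4),\\
\eta-\eta_1-\eta_2-\eta_3=O(\alpha^{3+\mu}\beta^{4+\mu}).
\end{gathered}
\end{equation}
Let $H(z,t)=(F+U)(z,\gamma(z)+t)$. At $t=\eta$ we have $\partial_tH=F_1+O(\alpha\beta)$ and
\[
\nabla_zH=\eta\nabla F_1+\nabla V_0+O(\beta^{-1}\eta^2+\alpha|\eta|)=-F_1\nabla\eta_1+O(\alpha^2\beta^2).
\]
Since $\nabla\eta=-\nabla_zH/\partial_tH$, and by direct differentiation of $\eta_1$,
\begin{equation}\label{grads}
\nabla\eta_1=O(\alpha\beta),\qquad\nabla^2\eta_1=O(\alpha),\qquad\nabla(\eta-\eta_1)=O(\alpha^2\beta^2).
\end{equation}

Let $\Psi_k(\zeta_1,\dots,\zeta_k)$ be the integral over $z$ of $1/k!$ times the $k$th differential of $\Phi$ in $(t,\xi)$, taken at $(z,\gamma,\nabla\gamma)$ and applied to the vectors $(\zeta_i,\nabla\zeta_i)$. Then
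\[
\Lambda(\gamma+\eta)-\Lambda(\gamma)=\Psi_1(\eta)+\Psi_2(\eta,\eta)+\Psi_3(\eta,\eta,\eta)+O(\alpha^4\beta^4).
\]
Since $G$ vanishes near $|z|=\theta$, integration by parts gives $\Psi_1(\zeta)=\int A_1\zeta$ and $\Psi_2(\zeta_1,\zeta_2)=\int(\mathcal L\zeta_1)\zeta_2$. Here $A_1$ is bounded and $\mathcal L$ is a second-order operator with bounded coefficients. By (\ref{etas}) and (\ref{grads}), each of
\[
\Psi_2(\eta-\eta_1,\eta-\eta_1),\qquad\Psi_2(\eta_1,\eta-\eta_1-\eta_2),\qquad\Psi_3(\eta,\eta,\eta)-\Psi_3(\eta_1,\eta_1,\eta_1)
\]
is $O(\alpha^4\beta^4)$; for the middle one use $\mathcal L\eta_1=O(\alpha)$. The expansion follows, with the $T_k$ obtained by polarizing
\begin{equation}\label{forms}
\begin{gathered}
T_1=\Psi_1(\eta_1),\qquad T_2=\Psi_1(\eta_2)+\Psi_2(\eta_1,\eta_1),\\
T_3=\Psi_1(\eta_3)+2\Psi_2(\eta_1,\eta_2)+\Psi_3(\eta_1,\eta_1,\eta_1).
\end{gathered}
\end{equation}

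It remains to check (\ref{monomial}). In $T_1$ there is no derivative of $U$. In $T_2$ and $\Psi_3(\eta_1,\eta_1,\eta_1)$, each factor has at most one derivative. All these terms have bounded coefficients. The function $\eta_3$ is a combination of $V_1^2V_0$, $V_1V_0^2$ and $V_2V_0^2$ with bounded coefficients, and of $V_0^3$ with a coefficient $O(\beta^{-1})$. These are allowed in every order of the arguments.

Finally consider the polarization of $\Psi_2(\eta_1,\eta_2)$, counting a factor $\beta^{-1}$ as one derivative. If $U_3$ enters through $\eta_1$, use the definition of $\Psi_2$. Then $U_3$ carries at most one derivative, and $(\eta_2,\nabla\eta_2)$ carries at most two in total. If $U_3$ enters through $\eta_2$, use $\int(\mathcal L\eta_1)\eta_2$. Then $\eta_2$ carries at most one derivative in total, and $\mathcal L\eta_1$ at most two.
\end{proofof}

\begin{proofof}{Theorem~\ref{minimaxthm}(i)}
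Let $\ell=\log n$ and $u=f-\varphi$, and note that $(nb^d)^{-1/2}=b^s$. Let $\mathcal E$ be the event (\ref{kde2}) for the pilot. By the truncation and the bound $|\lambda(f,g)|\le C$, its complement contributes $O(1/n)$ to the risk. On $\mathcal E$, for large $n$, the function $\varphi$ is admissible and $u$ is $b$-small. Truncation can only decrease the error, so we ignore it.

\smallskip\emph{Step 1: the part not covered by cells.} Apply Lemma~\ref{pertlem}(ii) to $f$, with perturbation $-u$, integrand $q=\chi_0g$, and
\[
a=b^{s/2}+C_1\sum_{p\in Z}\big(|u(p)|^{1/2}+|\nabla u(p)|\big).
\]
In this step $\rho$ and $Z$ refer to $f$. On $\mathcal E$ we have $|\nabla u|\le b$. Lemma~\ref{celllem} then shows that $\rho^k|\nabla^kq|\le C$ for $k\le2$, and that we may take $R=4b$. By (\ref{kde1}) and Lemma~\ref{geomlem}(iii),
\[
\E\,1_{\mathcal E}|\lambda(\varphi,\chi_0g)-\lambda(f,\chi_0g)|\le Cb^{s(d-1)/2}+Cb^s\int_{b^{s/2}/2}^{80b}t^{d-4}dt\le C\Delta_n.
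\]

From now on we condition on a pilot in $\mathcal E$. There are at most $C$ cells of each dyadic size $r\in[b,L_1]$. We will bound the error in a cell by terms $E(r)$ that are powers of $r$, and use the following rule. If
\begin{equation}\label{rule}
E(1)\le C\psi_n\quad\text{and}\quad E(b)\le Cb^\epsilon\psi_n\quad\text{for some }\epsilon>0,
\end{equation}
then $E(r)\le Cr^\epsilon\psi_n$ on $[b,1]$, so the sum of $E(r)$ over all cells is $O(\psi_n)$. Note that $b^{s+d-3}\le C\psi_n$ for every $d\ge2$. Also $b^{4s-4}$ is smaller than $\psi_n$ by a power of $n$.

\smallskip\emph{Step 2: the Taylor remainder.} Let $\mu=1\wedge(s-2)$. By (\ref{kde1}) and (\ref{kde2}),
\[
|\nabla^ku|\le C\ell b^{s-k}\ \ (k\le2),\qquad|\nabla^k\varphi|\le Cb^{2-k}\ \ (k=2,3,4),
\]
where the second bound uses $\nabla^k(K_b*f)=\nabla^{k-2}K_b*\nabla^2f$. The $\mu$-H\"older constant of $\nabla^2u$ is at most $C\ell b^{s-2-\mu}$. For the centered part of $u$ this follows by interpolating between $k=2$ and $k=3$. For the bias it follows from (F) if $s\le3$, and from (\ref{kde1}) if $s>3$.

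Thus Lemma~\ref{cubiclem} applies with $\alpha=\ell b^{s-2}$ and $\beta=b/r$. Its remainder contributes $Cr^{d-1}(\alpha^4\beta^4+\alpha^{3+\mu}\beta^{4+\mu})$. At $r=1$ both terms are $O(\ell^4b^{4s-4})$, because $\mu(s-1)\ge s-2$. At $r=b$ they are $O(\ell^4b^{s+d-3}b^{2(s-2)})$. So both satisfy (\ref{rule}).

\smallskip\emph{Step 3: a single multilinear term.} Let $u_j$ be the conditional mean of $\wh u_j^{(i)}$, and $U_j$ its rescaling. For $m\le2$ we have $|\nabla^mu_j|\le C\ell_jh_j^{s-m}$, where $\ell_0=\ell$ and $\ell_j=1$ for $j\ge1$. Hence $u=\sum_ju_j$ converges absolutely in $C^2$, and
\[
T_k(U,\dots,U)=\sum_\bj\pi(\bj)T_k(U_{j_1},\dots,U_{j_k}).
\]
Fix $\bj$ and one integral (\ref{monomial}). The random functions $(D_i\wh U^{(i)}_{j_i})(z,\gamma(z))$, $i\le k$, are independent. With $e_i=h_{j_i}^{s-m_i}r^{m_i-2}$, their means $y_i$ satisfy $|y_i|\le C\ell_{j_i}e_i$. If $\Gamma_i$ denotes their covariance kernels, the variance of the integral is
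\[
\sum_{\emptyset\ne S\subset\{1,\dots,k\}}\iint A(z)A(z')\prod_{i\notin S}y_i(z)y_i(z')\prod_{i\in S}\Gamma_i(z,z')\,dz\,dz'.
\]
Up to a deterministic shift, each random function is an average of $\lfloor n/4\rfloor$ independent summands. Let $\bar\Gamma_i$ be the uncentered second moment kernel of one summand, divided by $\lfloor n/4\rfloor$. Both $\Gamma_i$ and $\bar\Gamma_i-\Gamma_i$ are positive semidefinite. By the Schur product theorem, replacing the $\Gamma_i$ by the $\bar\Gamma_i$ cannot decrease any term of the sum. Since $f$ is bounded and $nh_j^{2s+d}=2^{-(2s+d)j}$,
\[
|\bar\Gamma_i(z,z')|\le Ce_i^2\,2^{(2s+d)j_i}\,1\{|z-z'|\le4h_{j_i}/r\}.
\]
Integrate the indicator belonging to $i^*=\max S$, and observe that
\[
(h_{j_{i^*}}/r)^{d-1}\prod_{i\in S}2^{(2s+d)j_i}\le N(r,\bj)^{-1}.
\]
The term indexed by $S$ is therefore at most $C(\beta^{-m_0}\prod_ie_i)^2N^{-1}\prod_{i\notin S}\ell_{j_i}^2$.

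If $N\ge1$, the term indexed by $\bj$ is estimated without bias, and its mean absolute error is at most its standard deviation. If $N<1$, it is omitted, and the error is its absolute value. Since $r\ge b\ge h_{j_1}\ge\dots\ge h_{j_k}$, the restrictions on the $m_i$ give $r^{d-1}\beta^{-m_0}\prod_ie_i\le S_k$, where
\begin{align*}
S_1&=b^sr^{d-3}2^{-sj_1},\qquad S_2=b^{2s-2}r^{d-3}2^{-(s-1)(j_1+j_2)},\\
S_3&=b^{3s-3}r^{d-4}2^{-sj_1-(s-2)j_2-(s-1)j_3}+b^{3s-2}r^{d-5}2^{-sj_1-sj_2-(s-2)j_3}.
\end{align*}
In both cases the contribution to the risk is at most
\begin{equation}\label{oneterm}
C\ell^3S_k\min\{1,N(r,\bj)^{-1/2}\}.
\end{equation}
The factor $\ell^3$ is not needed if $j_1\ge1$. It is also not needed for $k=1$, because the term $j_1=0$ is always estimated.

\smallskip\emph{Step 4: the linear and quadratic sums.} For $0<x<y/2$ and $M>0$, summing two geometric series gives
\begin{equation}\label{geom}
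\sum_{j\in\mathbb Z}2^{-xj}\min\{1,(M2^{-yj})^{-1/2}\}\le CM^{-x/y}.
\end{equation}
For $k=1$, the sum of (\ref{oneterm}) over $j_1$ is thus at most $Cb^sr^{d-3}(b/r)^{(d-1)s/(2s+1)}$. The exponent of $r$ is
\[
\frac{(d-5)s+d-3}{2s+1},
\]
which is negative for $d\le4$ and positive for $d\ge5$. The sum over cells is therefore at most $C(b^{s+d-3}+n^{-s/(2s+1)})\le C\psi_n$.

For $k=2$, put $\vartheta=(2s-2)/(4s+d+1)$ and write
\[
\Pi(\bj)=\tfrac12(4s+d+1)(j_1+j_2)-\tfrac12(d-1)(j_2-j_1).
\]
Apply (\ref{geom}) to the sum over $j_1+j_2$ with $j_2-j_1$ fixed. The result decreases geometrically in $j_2-j_1\ge0$. So the terms with $j_1\ge1$ sum to at most
\[
Cb^{2s-2}r^{d-3}(b/r)^{(d-1)\vartheta}.
\]
This equals $Cn^{-4(s-1)/(4s+d+1)}$ at $r=1$ and $Cb^{s+d-3}b^{s-2}$ at $r=b$, so it satisfies (\ref{rule}). For the terms with $j_1=0$, (\ref{geom}) gives the same bound with a factor $\ell^3$ and with $(s-1)/(2s+1)$ in place of $\vartheta$. This exponent is strictly larger than $\vartheta$, so (\ref{rule}) holds again.

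\smallskip\emph{Step 5: the cubic sum.} The cone $0\le j_1\le j_2\le j_3$ is generated by $(0,0,1)$, $(0,1,1)$ and $(1,1,1)$. Evaluating at these vectors shows that the two powers of $2$ in $S_3$ are at most $2^{-\vartheta'\Pi(\bj)}$ and $2^{-\vartheta''\Pi(\bj)}$, where
\begin{align*}
\vartheta'&=\min\Big\{\frac{s-1}{2s+1},\frac{2s-3}{4s+d+1},\frac{3s-3}{6s+2d+1}\Big\},\\
\vartheta''&=\min\Big\{\frac{s-2}{2s+1},\frac{2s-2}{4s+d+1},\frac{3s-2}{6s+2d+1}\Big\}.
\end{align*}
Both numbers lie in $(0,1/2)$. Since $\min\{1,N^{-1/2}\}\le N^{-x}$ for $x\in[0,1/2]$, for every small $\epsilon>0$ the sum of (\ref{oneterm}) over $\bj$ is at most
\[
C_\epsilon\ell^3\Big\{b^{3s-3}r^{d-4}(b/r)^{(d-1)(\vartheta'-\epsilon)}+b^{3s-2}r^{d-5}(b/r)^{(d-1)(\vartheta''-\epsilon)}\Big\}.
\]
At $r=b$ both terms in braces equal $b^{s+d-3}b^{2(s-2)}$. To obtain (\ref{rule}), it remains to show that at $r=1$ and $\epsilon=0$ both are smaller than $\psi_n$ by a power of $n$.

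Since $b^{2s-2+(d-1)\vartheta}\le\psi_n$, for the first term it suffices that $(d-1)(\vartheta-\vartheta')<s-1$. The first entry in $\vartheta'$ exceeds $\vartheta$. The second equals $\vartheta-1/(4s+d+1)$, and $(d-1)/(4s+d+1)<1<s-1$. The third is at least $3\vartheta/4$, and $(d-1)\vartheta<2(s-1)$. This settles the first term.

It also settles the second term if $\vartheta''$ equals its second or third entry, since these exceed the corresponding entries of $\vartheta'$. If $\vartheta''$ equals its first entry, the second term is
\[
b^{2s}n^{-\frac{s-2}{2s+1}}\le\psi_n^{\frac s{2s-2}+\frac{s-2}s}=\psi_n^{1+\frac{(s-2)^2}{2s(s-1)}},
\]
because $b^{4s-4}\le\psi_n$ and $n^{-s/(2s+1)}\le\psi_n$. Adding the bounds from Steps 1, 2, 4 and 5 completes the proof.
\end{proofof}

\begin{proofof}{Theorem~\ref{minimaxthm}(ii)}
After a translation and a change of sign, we may assume that $g(0)>0$. This affects only $L_0$. Let $\mathcal R$ be the minimax risk. We bound it below by each term of $\psi_n$ in turn.

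\smallskip\emph{A testing bound.} Let $f_*\in\F$ and let $\{f_\varepsilon\}\subset\F$ be a finite family. Suppose that $|\lambda(f_\varepsilon,g)-\lambda(f_*,g)|\ge\Delta$ for at least half of the indices. Suppose also that the $\chi^2$ divergence of the uniform mixture of the $f_\varepsilon^{\otimes n}$ from $f_*^{\otimes n}$ is at most $1/4$. The total variation distance is then at most $1/4$. Consider the test that rejects when $|\wh\lambda-\lambda(f_*,g)|>\Delta/2$. Bounding its two error probabilities by Markov's inequality gives $3/4\le1/2+4\mathcal R/\Delta$, so $\mathcal R\ge\Delta/16$.

For a single alternative $f_*+u$, with $f_*$ bounded below on the support of $u$, the divergence is at most $\exp(Cn\int u^2)-1$.

\smallskip\emph{Base densities.} Let $P$ be a polynomial with $P(0)=c$ that has either no critical point, or only a nondegenerate one at $0$. Choose a small $\epsilon>0$ with $P>c/2$ on $\B(0,4\epsilon)$. Let $\zeta_1=\omega(\cdot/(3\epsilon))$, and let $\zeta_2:\R^d\to[0,1]$ be smooth and positive exactly on $\{\epsilon<|x|<4\epsilon\}$. By Sard's theorem, some $t\in(0,1)$ is a regular value of $(c-\zeta_1P)/\zeta_2$ on this annulus. Then $\zeta_1P+t\zeta_2$ has no critical point at level $c$ except possibly $0$. Its integral is less than one for small $\epsilon$.

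Add the missing mass as a smooth bump with disjoint compact support and height below $c/2$. This gives a density $f_0$ equal to $P$ on $\B(0,\epsilon)$. By compactness, there are $L_0$ and $\kappa_0$ such that $f_0+u\in\F(s,L_0,\kappa_0)$ whenever $u$ is supported in $\B(0,\epsilon)$, $\int u=0$, and $\|u\|_{(s)}$ is small enough. We use only finitely many $P$.

Below, $t_0>0$ is a small constant. The function $\phi$ is smooth, equal to one on $\B(0,1)$, supported in $\B(0,2)$, and has integral zero.

\smallskip\emph{The term $\Delta_n$.} Let $u=t_0b^s\phi(\cdot/b)$. Then $\|u\|_{(s)}\le Ct_0$ and $n\int u^2\le Ct_0^2$.

For $d\ne3$, take $P=c-|x|^2$ and $f_*=f_0+r_*^2\phi(2\,\cdot/\epsilon)$, where $r_*=0$ if $d=2$ and $r_*=b/2$ if $d\ge4$. The level sets of $f_*$ and $f_*+u$ agree outside $\B(0,2b)$. Since $b^s=o(b^2)$, inside this ball they are the spheres of radii $r_*$ and $(r_*^2+t_0b^s)^{1/2}$. The derivative of $r\mapsto\int_{|x|=r}g\,d\HH$ is at least $r^{d-2}/C$ for small $r$. The two surface integrals thus differ by at least a constant times $b^{s/2}$ for $d=2$, and $b^{s+d-3}$ for $d\ge4$. These quantities equal $\Delta_n$.

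For $d=3$, take $P=c+x_1^2+x_2^2-x_3^2$ and $f_*=f_0$. Near the origin, $\M$ is a cone on which $\rho=2|x|$ and $w_g=g(0)/(2|x|^2)+O(1/|x|)$. The cone meets the unit sphere in curves of total length $2\sqrt2\pi$. Apply Lemma~\ref{pertlem}(i) with $a=C_1b^{s/2}$. Its right side is $O(b^s)$, since $\nabla u$ vanishes on $\B(0,b)$. Hence
\[
\lambda(f_0+u,g)-\lambda(f_0,g)=-\sqrt2\pi g(0)\,t_0b^s\log(b/a)+O(b^s).
\]
Because $s>2$, we have $\log(b/a)\asymp\log n$. So this difference is of exact order $\Delta_n$.

\smallskip\emph{The term $n^{-s/(2s+1)}$.} This is the rate in Chen and Gao (2026); we verify it for our class. Write $x=(z,x_d)$ and take $P=c+x_d-\iota|z|^2$ with $\iota\in\{0,1\}$. Then $w_g(0)=\partial_dg(0)-2\iota(d-1)g(0)$, and we choose $\iota$ so that this is nonzero. Let $h=n^{-1/(2s+1)}$ and
\[
u(x)=t_0h^s\zeta(z)\,\phi_1\big((P(x)-c)/h\big).
\]
Here $\phi_1$ is a one-dimensional version of $\phi$. The function $\zeta\ge0$ is a fixed nonzero smooth bump, supported so close to $0$ that $w_g$ does not vanish on the support of $u$. Again $\int u=0$, $\|u\|_{(s)}\le Ct_0$ and $n\int u^2\le Ct_0^2$. Lemma~\ref{pertlem}(i) with $a\downarrow0$ gives
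\[
|\lambda(f_0+u,g)-\lambda(f_0,g)|\ge t_0h^s/C-O(h^{2s-2}),
\]
which is of order $n^{-s/(2s+1)}$.

\smallskip\emph{The term $n^{-4(s-1)/(4s+d+1)}$.} Take $P=c+x_d$ and $h=n^{-2/(4s+d+1)}$. Choose $m\asymp h^{1-d}$ points $y_k\in\{x_d=0\}$ at mutual distances at least $5h$, within a small fixed neighborhood of $0$ on which $g\ge g(0)/2$. For $\varepsilon\in\{-1,1\}^m$ put
\[
u_k=t_0h^s\phi\Big(\frac{\cdot-y_k}h\Big),\qquad u=\sum_k\varepsilon_ku_k,\qquad f_\varepsilon=f_0+u\in\F.
\]
Near the origin, the level set of $f_\varepsilon$ is the graph of the solution of $\eta=-u(z,\eta)$. Thus $\eta=-u(z,0)+O(h^{2s-1})$ and $\nabla\eta=-\nabla_zu(z,0)+O(h^{2s-2})$. Uniformly in $\varepsilon$,
\[
\lambda(f_\varepsilon,g)-\lambda(f_0,g)=-\int\partial_dg(z,0)u(z,0)\,dz+\frac12\int g(z,0)|\nabla_zu(z,0)|^2dz+o(h^{2s-2}).
\]
The first term is odd in $\varepsilon$, so it is nonnegative for at least half of the indices. The second is at least $t_0^2h^{2s-2}/C$.

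With $\varepsilon,\varepsilon'$ independent and uniform, the divergence from $f_0^{\otimes n}$ satisfies
\begin{align*}
1+\chi^2&=\E\Big(1+\sum_k\varepsilon_k\varepsilon_k'\int\frac{u_k^2}{f_0}\Big)^n\le\prod_k\cosh\Big(n\int\frac{u_k^2}{f_0}\Big)\\
&\le\exp(Ct_0^4mn^2h^{4s+2d})\le\exp(Ct_0^4).
\end{align*}
For small $t_0$ the testing bound gives $\mathcal R\ge h^{2s-2}/C=n^{-4(s-1)/(4s+d+1)}/C$.
\end{proofof}

\section*{References}
\begin{description}
\itemsep0em
\item Angst, J. and Poly, G. (2020). On the absolute continuity of random nodal volumes. {\em Ann. Probab.} {\bf 48} 2145--2175.
\item Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a Ser. A} {\bf 50} 381--393.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\em Ann. Statist.} {\bf 23} 11--29.
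\item Chen, X. and Gao, W.Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. {\em arXiv:2507.12673}, version of March 2026.
\item Chen, Y.-C. (2019). Generalized cluster trees and singular measures. {\em Ann. Statist.} {\bf 47} 2174--2203.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. {\em Ann. Statist.} {\bf 24} 485--507.
\item Peccati, G. and Stecconi, M. (2024). Nodal volumes as differentiable functionals of Gaussian fields. {\em arXiv:2403.20243}.
\item Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters -- an excess mass approach. {\em Ann. Statist.} {\bf 23} 855--881.
\item Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. {\em Bernoulli} {\bf 27} 155--191. Preprint {\em arXiv:1804.03601}.
\item Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. {\em Bernoulli} {\bf 15} 1154--1178.
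\item Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. {\em Statist. Probab. Lett.} {\bf 78} 3307--3311.
\item Tsybakov, A.B. (1997). On nonparametric estimation of density level sets. {\em Ann. Statist.} {\bf 25} 948--969.
\end{description}
\end{document}
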